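# The Expected Optimal Value of the Random Multidimensional Assignment Problem: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the axial Multidimensional Assignment Problem with $d$ dimensions, $n$ elements per dimension, and independent costs from a distribution $F$ with finite first moment. Krokhmal, Grundel and Pardalos related its expected optimal value $Z^*_{d,n}$ to the left endpoint $a$ of the support of $F$. We derive their limit theorem, with one necessary correction, from a single elementary inequality. For $n,d\ge2$ we show that $Z^*_{d,n}/n\to a$ when either parameter grows. For finite $a$ and fixed $d\ge3$, we show that $Z^*_{d,n}-na\to0$ if and only if $F(a+x)/x^{d-1}\to\infty$ as $x\to0+$. The original statement lacks this condition in the case $a=0$, $n\to\infty$, and is false without it. The proof is self-contained and uses no iteration, concentration inequality or asymptotic expansion.

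**Keywords:** multidimensional assignment problem, random assignment problem, expected optimal value, spread measure, asymptotic bounds

## 1 Introduction

The Multidimensional Assignment Problem (MAP) asks for the cheapest way to split $d$ sets of $n$ elements into $n$ tuples, each containing one element of every set. It goes back to Pierskalla [14] and is a standard model for data association in target tracking [15]. In terms of permutations $\pi_1,\dots,\pi_{d-1}$ of $\{1,\dots,n\}$, the axial MAP is

$$
z(c)=\min_{\pi_1,\dots,\pi_{d-1}}\ \sum_{i=1}^n c_{i,\pi_1(i),\dots,\pi_{d-1}(i)}. \tag{1}
$$

Throughout, $n,d\ge2$, and the costs are independent identically distributed (iid) with a distribution function $F$ that has a finite first moment. We write

$$
Z^*_{d,n}=\mathsf E\,z(c),\qquad a=\inf\{x: F(x)>0\}\in[-\infty,\infty).
$$

The case $d=2$ is the Linear Assignment Problem. For uniform costs on $(0,1)$, Walkup [17] and Karp [7] bounded its expected value by constants, and Aldous [1] established the limit $\pi^2/6$ predicted by Mézard and Parisi [9].

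For $d\ge3$, the main theorem of Krokhmal, Grundel and Pardalos [8, Theorem 4] asserts that $Z^*_{d,n}\to na$ as $d\to\infty$ or $n\to\infty$. In the second case the limit is read as $+\infty$, $0$ or $-\infty$, according to the sign of $a$. They assume that $F$ is absolutely continuous, and that either $F^{-1}$ has a power or logarithmic singularity at $0$, or $a$ is finite and

$$
F^{-1}(u)=a+\mathcal O(u^\beta),\quad u\to0+,\quad\text{for some }\beta>0. \tag{2}
$$

Their proof expands integrals of order statistics. It starts from an upper bound, quoted from [5], that rests on a random set of cells being "expected to contain" a feasible solution. An expected count does not by itself give existence, and we do not use that bound.

The difficult case is $a=0$, $n\to\infty$, where one must find a feasible solution all of whose costs together are negligible. For exponential costs, Frieze and Sorkin [4] obtained the bound $\mathcal O(n^{2-d}\log n)$, with high probability, from the perfect matching theorem of Johansson, Kahn and Vu [6]. Frankston, Kahn, Narayanan and Park [3], building on Alweiss, Lovett, Wu and Zhang [2], proved that $Z^*_{d,n}$ has order $n^{2-d}$.

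The simplest route known to us combines this approach with the minimum fragments of Park and Pham [11], with the inductive version of Tran and Vu [16], or with the planted model of Mossel, Niles-Weed, Sun and Zadik [10]. These arguments expose the cheap cells in successive rounds and pass to a new family of partial solutions after each round. To reach the theorem of [8], one must then also control the expected cost on the event that the construction fails, with only a first moment available.

This paper removes both steps. We cap the costs along one random feasible solution at a level $t$. The derivative of the optimal value in $t$ is the number of capped cells that the optimum uses, and one comparison of probabilities bounds its mean. Integrating over $t$ gives

$$
Z^*_{d,n}\le ns+\frac{en}{K}\int_s^\infty\frac{1-F(t)}{F(t)}\,\mathrm dt
\quad\text{for every } s>a,\qquad K=(n!)^{(d-1)/n}. \tag{3}
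$$

All cases of the limit theorem, including $n=2$, follow from (3) without any regularity of $F$. One case needs a correction: for $a=0$ and $n\to\infty$, assumption (2) guarantees the limit $0$ only when $\beta>1/(d-1)$. We give a counterexample for every other $\beta$, and a necessary and sufficient condition on $F$.

The ingredients have clear predecessors. Estimate (5) below is the spread property used in [2, 3], and planting a random solution is the viewpoint of [10]. Lemma 2 adapts the fragment count of Park and Pham [11] to real costs; see also their weighted fragments in [12]. Lemma 1 is an analogue of Zadik's area identity for Gaussian maxima [18, Proposition 2.3], to which an identity of Pathak and Zhivotovskiy [13] is closely related. Our contribution is the capping construction, which lets one integral take the place of the iteration, and its consequences for the MAP.

Section 2 introduces capped instances and proves two lemmas. Section 3 deduces the limit theorem. Section 4, which is not needed for that theorem, obtains the rate of convergence under (2) by the same method.

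## 2 Capped instances of the MAP and related lemmata

Call the elements of $V=\{1,\dots,n\}^d$ *cells*. A feasible solution of (1) is a set $N$ of $n$ cells, no two of which agree in any coordinate. Its cost is $c(N)=\sum_{v\in N}c_v$. Fix an ordering of the feasible solutions, and let $M(c)$ be the first optimal one.

Lowering costs on the optimum, or raising them elsewhere, does not change the optimum:

$$
c'\le c\ \text{ on } M(c)\quad\text{and}\quad c'\ge c\ \text{ off } M(c)\quad\Longrightarrow\quad M(c')=M(c). \tag{4}
$$

Indeed, $c'(N)-c'(M(c))\ge c(N)-c(M(c))$ for every feasible $N$. The right side is nonnegative, and it is positive if $N$ precedes $M(c)$.

Let $S$ be a uniformly random feasible solution, independent of $c$. For every $A\subseteq V$,

$$
\mathsf P[A\subseteq S]\le K^{-|A|}. \tag{5}
$$

To see this, let $k=|A|$. The probability is either $0$ or $[n(n-1)\cdots(n-k+1)]^{-(d-1)}$, and the $k$ largest factors of $n!$ have geometric mean at least $(n!)^{1/n}$. Since $(n!)^{1/n}\ge\max\{n/e,\sqrt2\}$, we also have

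$$
K\ge(n/e)^{d-1},\qquad K\to\infty\ \text{ as }\ n+d\to\infty. \tag{6}
$$

For real $t$, define the *capped instance* $c^t$, and the set $T_t$ of discounted cells in its optimum, by

$$
c^t_v=\begin{cases}\min\{c_v,t\},&v\in S,\\ c_v,&v\notin S,\end{cases}
\qquad\qquad
T_t=\{v\in M(c^t)\cap S:\ c_v>t\}.
$$

**Lemma 1** *For every $c$, every $S$ and every real $s$,*

$$
z(c)\le ns+\int_s^\infty|T_t|\,\mathrm dt .
$$

**Proof:** The function $g(t)=z(c^t)$ is the minimum of the finitely many continuous, piecewise linear functions $g_N(t)=c^t(N)$. Thus $g$ is continuous and piecewise linear, and outside a finite set of points all these functions are differentiable, with

$$
g_N'(t)=|\{v\in N\cap S: c_v>t\}|.
$$

At a point $t$ outside that set, take $N=M(c^t)$. The function $g_N-g$ is nonnegative and vanishes at $t$, so $g'(t)=g_N'(t)=|T_t|$. Finally, $g(s)\le c^s(S)\le ns$, and $g(t)=z(c)$ for large $t$. ■

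**Lemma 2** *If $F(t)>0$, then*

$$
\mathsf E|T_t|\le\frac{en}{K}\cdot\frac{1-F(t)}{F(t)}.
$$

**Proof:** Fix $A\subseteq V$ and put $k=|A|$. Let $\tilde c$ be obtained from $c$ by setting every cost in $A$ equal to $t$. The event $B=\{A\subseteq M(\tilde c)\}$ depends only on the costs outside $A$. We make two observations.

(a) *If $T_t=A$, then $A\subseteq S$, all costs $c_v$ with $v\in A$ exceed $t$, and $B$ occurs.* The first two claims are immediate. For the third, $\tilde c$ arises from $c^t$ by restoring the original costs of the discounted cells outside $A$. None of these cells lies in $M(c^t)$. Hence $M(\tilde c)=M(c^t)\supseteq A$ by (4).

(b) *If $B$ occurs and $c_v\le t$ for all $v\in A$, then $A\subseteq M(c)$.* Here $c$ arises from $\tilde c$ by lowering costs on $A\subseteq M(\tilde c)$, so (4) applies again.

The set $S$, the costs in $A$, and the event $B$ are independent. Therefore (a), (b) and (5) give

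$$
\mathsf P[T_t=A]\le K^{-k}(1-F(t))^k\,\mathsf P[B],
\qquad
F(t)^k\,\mathsf P[B]\le\mathsf P[A\subseteq M(c)].
$$

With $q=(1-F(t))/(KF(t))$, it follows that

$$
\mathsf P[T_t=A]\le q^{|A|}\,\mathsf P[A\subseteq M(c)].
$$

Multiply by $e^{|A|}$ and sum over $A$. Since $|M(c)|=n$, Jensen's inequality yields

$$
e^{\mathsf E|T_t|}\le\mathsf E\,e^{|T_t|}\le\mathsf E\sum_{A\subseteq M(c)}(eq)^{|A|}=(1+eq)^n\le e^{eqn}. \qquad ■
$$

## 3 Main result

Taking expectations in Lemma 1 and applying Lemma 2 under the integral proves (3). It remains to choose $s$.

### 3.1 Distributions with an arbitrary left endpoint of the support

**Theorem 1** *Let the costs be iid with finite first moment and left endpoint $a\in[-\infty,\infty)$. Then $Z^*_{d,n}/n\to a$ as $n+d\to\infty$ with $n,d\ge2$.*

**Proof:** Fix $s>a$. The integral in (3) does not depend on $n$ or $d$, and it is at most $\mathsf E(c_v-s)^+/F(s)<\infty$. By (6), $\limsup Z^*_{d,n}/n\le s$. Let $s\downarrow a$ and note that $Z^*_{d,n}\ge na$. ■

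### 3.2 Distributions with a finite left endpoint of the support

Subtracting a finite $a$ from every cost lowers the optimal value by $na$, so in proofs we may assume $a=0$. For each $i$, a feasible solution uses exactly one of the $\kappa=n^{d-1}$ cells with first coordinate $i$. As in [8], comparison with the cheapest of these cells gives a lower bound:

$$
Z^*_{d,n}-na\ \ge\ nx\,\bigl(1-F(a+x)\bigr)^{\kappa},\qquad x>0. \tag{7}
$$

**Theorem 2** *Let the costs be iid with finite first moment and finite left endpoint $a$, and fix $d\ge3$. Then $Z^*_{d,n}-na\to0$ as $n\to\infty$ if and only if*

$$
\lim_{x\to0+}\frac{F(a+x)}{x^{d-1}}=\infty. \tag{8}
$$

**Proof:** Let $a=0$ and $\mu=\mathsf E\,c_v$. Assume (8), and fix $\varepsilon,L>0$. Choose $\delta>0$ such that $F(t)\ge Lt^{d-1}$ on $(0,\delta]$. For $n\ge\varepsilon/\delta$, inequality (3) with $s=\varepsilon/n$, together with (6), gives

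$$
0\le Z^*_{d,n}
\le\varepsilon+\frac{e^d}{n^{d-2}}\left(\int_{\varepsilon/n}^{\delta}\frac{\mathrm dt}{Lt^{d-1}}+\frac{\mu}{F(\delta)}\right)
\le\varepsilon+\frac{e^d}{L\varepsilon^{d-2}}+\frac{e^d\mu}{F(\delta)\,n^{d-2}}.
$$

Let $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$.

If (8) fails, there are $L<\infty$ and $x_j\downarrow0$ with $F(x_j)\le Lx_j^{d-1}$. Applying (7) with $x=x_j$ and $n=n_j=\lceil1/x_j\rceil$ gives $\liminf_j Z^*_{d,n_j}\ge e^{-L}>0$. ■

Assumption (2) implies that, for some $b,\delta>0$,

$$
F(a+x)\ge b\,x^{1/\beta},\qquad 0\le x\le\delta. \tag{9}
$$

It therefore implies (8) whenever $\beta>1/(d-1)$.

For $0<\beta\le1/(d-1)$, consider $F(x)=1-\exp(-x^{1/\beta})$, $x\ge0$. This distribution has a continuous density and finite moments, and $F^{-1}(u)\sim u^\beta$. It thus meets all hypotheses of [8, Theorem 1], with $a=0$. Yet (7) with $x=\kappa^{-\beta}$ gives

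$$
Z^*_{d,n}\ge e^{-1}n^{1-\beta(d-1)}\ge e^{-1}\qquad\text{for all } n.
$$

The discrepancy arises in equation (26) of [8]. The remainder there has order $n^{1-\beta(d-1)}$ and need not vanish.

Theorems 1 and 2 now give the limit theorem in full.

**Theorem 3 (Expected Optimal Value of the MAP)** *Let the costs in (1) be iid with a distribution $F$ that has finite first moment and left endpoint $a\in[-\infty,\infty)$.*

1. *If $n\ge2$ is fixed and $d\to\infty$, then $Z^*_{d,n}\to na$.*
2. *If $d\ge3$ is fixed and $n\to\infty$, then $Z^*_{d,n}\to+\infty$ for $a>0$, and $Z^*_{d,n}\to-\infty$ for $-\infty\le a<0$.*
3. *If $d\ge3$ is fixed, $n\to\infty$ and $a=0$, then $Z^*_{d,n}\to0$ if and only if (8) holds. In particular, the limit is $0$ under (2) with $\beta>1/(d-1)$.*

Thus the conclusion of [8, Theorem 4] is proved for every distribution for which it is true.

## 4 Asymptotic bounds and rate of convergence

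For uniform costs, (3) gives $\mathcal O(n^{2-d}\log n)$ when $d$ is fixed. To remove the logarithm, we weight the comparison in Lemma 2 by the costs. The optimal value then takes the place of the factor $n$.

**Lemma 3** *Let the costs be iid and nonnegative with finite first moment, and suppose that $m(t)=\mathsf E[c_v\mathbf 1_{\{c_v\le t\}}]>0$. Then*

$$
\mathsf E|T_t|\le\lambda Z^*_{d,n},\qquad\text{where}\quad\lambda=\frac{e\,(1-F(t))}{K\,m(t)}.
$$

**Proof:** Keep the notation of the proof of Lemma 2. The variable $Y=\mathbf 1_B\,e^{-\lambda z(\tilde c)}$ depends only on the costs outside $A$. In situation (a) we have $z(c)\ge z(\tilde c)$, and in situation (b) we have $z(c)\le z(\tilde c)$. By independence,

$$
\mathsf E\bigl[\mathbf 1_{\{T_t=A\}}e^{-\lambda z(c)}\bigr]\le K^{-k}(1-F(t))^k\,\mathsf E\,Y,
$$

$$
m(t)^k\,\mathsf E\,Y
=\mathsf E\Bigl[Y\prod_{v\in A}c_v\mathbf 1_{\{c_v\le t\}}\Bigr]
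\le\mathsf E\Bigl[\mathbf 1_{\{A\subseteq M(c)\}}\,e^{-\lambda z(c)}\prod_{v\in A}c_v\Bigr].
$$

Eliminate $\mathsf E\,Y$, multiply by $e^k$ and sum over $A$. Using $1+y\le e^y$, we get

$$
\mathsf E\,e^{|T_t|-\lambda z(c)}\le\mathsf E\Bigl[e^{-\lambda z(c)}\prod_{v\in M(c)}(1+\lambda c_v)\Bigr]\le1 .
$$

Jensen's inequality completes the proof. ■

Combining Lemmas 1 and 3, for nonnegative costs and $m(s)>0$ we obtain

$$
Z^*_{d,n}\le ns+\frac{e\,Z^*_{d,n}}{K}\int_s^\infty\frac{1-F(t)}{m(t)}\,\mathrm dt. \tag{10}
$$

**Theorem 4** *Let the costs be iid with finite first moment and finite left endpoint $a$, and assume (2). There is a constant $C$, depending only on $F$ and $\beta$, such that for all $n,d\ge2$,*

$$
0\le Z^*_{d,n}-na\le C\,nK^{-\beta}.
$$

*If, in addition, $F(a+x)\le b'x^{1/\beta}$ for some $b'>0$ and all small $x>0$, then $Z^*_{d,n}-na=\Theta(n^{1-\beta(d-1)})$ for fixed $d$ and $n\to\infty$.*

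**Proof:** Let $a=0$, and take $b,\delta$ from (9). For the upper bound, replace $F(t)$ by $\min\{F(t),bt^{1/\beta}\}$ for $t\ge0$. This makes the costs stochastically larger and keeps their mean finite; call the new mean $\mu$.

Now $F(t)=bt^{1/\beta}$ and $m(t)=bt^{1+1/\beta}/(1+\beta)$ on $[0,\delta]$. For $0<s\le\delta$, the integral in (10) is therefore at most

$$
\frac{\beta(1+\beta)}{b}\,s^{-1/\beta}+\frac{\mu}{m(\delta)}\le C_1s^{-1/\beta},
$$

where $C_1$ does not depend on $s$, $n$ or $d$. Put $s=(2eC_1/K)^\beta$. If $s\le\delta$, then (10) gives $Z^*_{d,n}\le ns+\frac12Z^*_{d,n}$, so $Z^*_{d,n}\le2ns$. If $s>\delta$, then $Z^*_{d,n}\le n\mu\le(\mu/\delta)\,ns$. This proves the upper bound.

For the last claim, use (6) in the upper bound. For the lower bound, apply (7) to the original $F$ with $x=(2b'\kappa)^{-\beta}$. For large $n$ this gives $Z^*_{d,n}\ge\frac12\,n\,(2b'\kappa)^{-\beta}$. ■

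As an illustration, let the costs be uniform on $(0,1)$. The integral in (10) is at most $2/s$, and we take $s=4e/K$. The minimum of $\kappa$ costs has mean $1/(\kappa+1)$. Hence, for all $n,d\ge2$,

$$
\frac{n}{n^{d-1}+1}\le Z^*_{d,n}\le\frac{8en}{K}\le\frac{8e^d}{n^{d-2}}.
$$

This recovers the order of magnitude found in [3]. Lemmas 1–3 use only that feasible solutions have $n$ elements and that some random feasible solution satisfies (5). The bound $8en/K$ therefore holds for every family of sets with these two properties. This is the expectation bound of [3, Theorem 1.7] for sets of equal size, with an explicit constant.

## Conclusions

For iid costs with finite first moment, the limit theorem for the random MAP follows from inequality (3), which comes from capping the costs of one random feasible solution. The left endpoint of the support determines the limit, except when it is zero and $n\to\infty$. In that case, for fixed $d\ge3$, the expected optimal value tends to zero exactly when (8) holds. When $F$ is bounded above and below by multiples of one power near a finite left endpoint, a weighted form of the argument gives the exact order of $Z^*_{d,n}-na$ for fixed $d$.
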